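# Nearly Straight Flows with Prescribed Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching fixes a path of distributions and samples by integrating a velocity field that generates it. The usual field has curved trajectories, and Tsimpos and Marzouk traced this curvature to the divergence of a Reynolds tensor. Many other fields generate the same path, so we ask *whether the path itself forces curvature*. In dimension $d\ge3$ it forces no positive amount. For every flow matching path with bounded data and nonvanishing Gaussian noise, we construct smooth fields that reproduce every marginal exactly and have arbitrarily small acceleration in $L^p$, for any given $p<\infty$. Their flows also approximate the original endpoint coupling. The infimum zero is attained only for trivial paths. The proof uses the Reynolds balance law to merge crossing streams of particles into one smooth flow at arbitrarily small cost.

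## 1 Introduction

A flow-based generative model consists of a path of distributions $(\mu_t)_{t\in[0,1]}$ and a velocity field that moves mass along it. In flow matching and its relatives [AV22, LCB+23, LGL22, TFM+24], both come from one affine process $X_t=(1-t)X_0+tX_1$. The path is $\mu_t=\mathrm{Law}(X_t)$, with density $\rho_t$, and the field is $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$. The error of a single Euler step is controlled by the acceleration of the trajectories, so one wants this acceleration to be small.

Tsimpos and Marzouk [TM25] explained why it does not vanish. For a general process, with conditional acceleration $a_t$ and Reynolds tensor $\Pi_t=\mathrm{Cov}(\dot X_t\mid X_t)$, they derived the balance law
$$
\rho_t\,D_tv_t=\rho_t\,a_t-\nabla\cdot(\rho_t\Pi_t),\qquad D_tv=\partial_tv+(v\cdot\nabla)v. \tag{1}
$$
For an affine process $a_t=0$, and testing with $x$ gives $\mathbb E[X_t\cdot D_tv_t]=\mathbb E\,\mathrm{Tr}\,\Pi_t$. Overlapping sample paths therefore bend the flow of $v$.

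This obstruction concerns one particular field. When $d\ge2$, we can add any $u$ with $\nabla\cdot(\rho_tu_t)=0$ and keep the same continuity equation.

> *How straight can a smooth flow be if all of its marginals are prescribed?*

Earlier work leaves this open. Rectification [LGL22] straightens a flow by changing its intermediate marginals. The obstructions in [TM25, TSM26, Kh26] and the error analysis in [LOX26] are formulated for conditional velocities. The closest work is by Obzherin and Khrulkov [OK26], who ask whether marginal-preserving corrections can improve sampling. They study the law of the numerical output and solve special families, chiefly affine fields and laws of fixed shape. For general paths they give sufficient conditions, and note that these are not an existence theorem.

In fluid mechanics, Shnirelman [Sh94] approximated Brenier's generalized incompressible flows [Br89] by smooth ones for $d\ge3$. His theorem controls kinetic action and gives no bound on acceleration. Measure-valued splines [CCG18, BGV19] do minimize acceleration, but prescribe only finitely many marginals.

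**Contributions.**

1. *The least acceleration is zero.* For $d\ge3$, every path satisfying Assumption 1 below is generated exactly by smooth flows of arbitrarily small acceleration (Theorem 2).
2. *Zero is not attained.* No nontrivial such path has an exactly straight smooth flow. For $d=1$ the infimum is positive (Proposition 1).
3. *A merging principle.* A straight stream of particles can be absorbed into any smooth flow that it overtakes, with exact total density and arbitrarily small extra cost (Proposition 7).

**Scope and implications.** The results are existence theorems. They cover discrete and multimodal data with any number of modes and any separation. For these paths, a positive lower bound on acceleration must use more than the marginals, for example a restriction on the class of fields.

## 2 Main results

### 2.1 Preliminaries

Fix $p\in[1,\infty)$. A *flow* is a smooth pair $(\rho,w)$ on $[0,1]\times\mathbb R^d$, with $\rho>0$ of finite mass, satisfying $\partial_t\rho+\nabla\cdot(\rho w)=0$. We write $D_t=\partial_t+w\cdot\nabla$ for its material derivative and
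$$
\mathcal A(\rho,w)=\int_0^1\!\!\int_{\mathbb R^d}|D_tw|^p\,\rho\,dx\,dt
$$
for its *acceleration cost*.

A smooth field $w$ is *admissible* for $(\mu_t)$ if the equation $\partial_t\phi_t=w_t(\phi_t)$, $\phi_0=\mathrm{id}$, defines diffeomorphisms of $\mathbb R^d$ with $(\phi_t)_\sharp\mu_0=\mu_t$ for every $t\in[0,1]$. In that case $\mathcal A=\mathbb E\int_0^1|\partial_{tt}\phi_t(X_0)|^p\,dt$, which vanishes exactly when the flow is straight.

### 2.2 The least acceleration of a probability path

> **Problem:** Given $(\mu_t)$, determine the infimum of $\mathcal A(\rho,w)$ over admissible fields $w$, and decide whether it is attained.

**Assumption 1.** The path is $\mu_t=\mathrm{Law}(X_t)$, where
$$
X_t=(1-t)Y_0+tY_1+\sigma_tZ,\qquad \sigma_t=(1-t)\sigma_0+t\sigma_1,\qquad \sigma_0,\sigma_1>0 .
$$
Here $(Y_0,Y_1)$ is any bounded random pair in $\mathbb R^d\times\mathbb R^d$, and $Z$ is an independent standard Gaussian.

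The choice $Y_0=0$, $\sigma_0=1$, $\sigma_1=\sigma_{\min}$ gives the standard path of [LCB+23] for arbitrary bounded data $Y_1$. We call the path *trivial* if $Y_1/\sigma_1-Y_0/\sigma_0$ is almost surely constant. For the standard path, this means that the data consist of one point.

**Proposition 1.** *Under Assumption 1, an admissible field with $\mathcal A=0$ exists if and only if the path is trivial. If $d=1$ and the path is nontrivial, the infimum of $\mathcal A$ is positive.*

Our main result is that this obstruction has no quantitative form in dimension three or higher.

**Theorem 2.** *Let $d\ge3$ and let Assumption 1 hold. There are admissible fields $w^n\in C^\infty([0,1]\times\mathbb R^d;\mathbb R^d)$, with flow maps $\phi^n$, such that*
$$
\mathcal A(\rho,w^n)\to0\qquad\text{and}\qquad \big(X_0,\phi^n_1(X_0)\big)\to(X_0,X_1)\ \text{ in law}.
$$

By Taylor's formula, one Euler step of any length, started at any time, then follows the true trajectory closely:
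$$
\big\|\phi^n_t-\phi^n_s-(t-s)\,w^n_s(\phi^n_s)\big\|_{L^p(\mu_0)}\le|t-s|\,\mathcal A(\rho,w^n)^{1/p}.
$$

In the plane we obtain the marginals only approximately.

**Proposition 3.** *Let $d=2$ and let Assumption 1 hold. For every $\varepsilon>0$ there is a flow $(\tilde\rho,w)$ of mass one with $\mathcal A(\tilde\rho,w)\le\varepsilon$ and $\sup_t\|\tilde\rho_t-\rho_t\|_{L^1}\le\varepsilon$.*

### 2.3 Superpositions of beams

A *beam* $[g,\xi]$ is the pair $(g(x-t\xi),\xi)$, where $g\ge0$ is smooth and integrable and $\xi\in\mathbb R^d$. It is a stream of particles moving on parallel lines. A flow is *tame* if $w$ is bounded and $\mathcal A<\infty$.

The *lift* $\Lambda(\rho,w)$ of a flow or beam is the image of $\rho\,dt\,dx$ under $(t,x)\mapsto(t,x,w,D_tw)$. We say that lifts *converge* if they converge weakly and their acceleration costs converge. Section A.1 gives a norm $\|\cdot\|$ for this convergence.

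A sum of lifts describes several streams occupying the same space. After a change of variables and a discretization of velocities, Theorem 2 reduces to the following task.

> **Problem reformulation:** Approximate a finite sum of lifts of beams by the lift of a single flow with exactly the same total density.

**Theorem 4.** *Let $d\ge3$, and let $[g_j,\xi^j]$, $1\le j\le N$, be beams with $g_j>0$ and distinct velocities. Put $\rho=\sum_jg_j(x-t\xi^j)$. There are tame flows $(\rho,w^n)$ with $|w^n|\le1+\max_j|\xi^j|$ and*
$$
\Lambda(\rho,w^n)\to\sum_j\Lambda[g_j,\xi^j].
$$

### 2.4 Merging two streams

Superpose a flow $(r,u)$ and a beam $[g,0]$ at rest, and let $\chi=g/(r+g)$. The mean velocity is $v=(1-\chi)u$, and the balance law (1) reads
$$
(r+g)\,D_tv=r\,D_tu-\nabla\cdot\big(r\chi\,u\otimes u\big), \tag{2}
$$
where each material derivative is taken along its own field.

The Reynolds term has rank one, so it differentiates $\chi$ only along $u$. If $u_k=0$, we can therefore concentrate the beam in thin layers normal to the $k$-th axis without paying for the steep gradients. The streams then cease to overlap, and the Reynolds term disappears.

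**Lemma 5.** *Let $(r,u)$ be tame. Let $0\le g\in C_c^\infty(\mathbb R^d)$ with $g^{1/p}$ Lipschitz, and suppose that $u_k=0$ on $K=[0,1]\times\operatorname{supp}g$. There are tame flows $(r+g,u^n)$, with $u^n=u$ outside $K$, such that:*

1. *$\Lambda(r+g,u^n)\to\Lambda(r,u)+\Lambda[g,0]$;*
2. *the distance from $u^n(t,x)$ to the segment joining $0$ and $u(t,x)$ tends to zero uniformly;*
3. *for $i\ne k$ and $(t,x)\in K$, the value $u^n_i(t,x)$ is a multiple of $u_i(t,x')$ for some $x'\in\operatorname{supp}g$ that differs from $x$ at most in coordinate $k$.*

The hypothesis says that $x_k$ is a first integral of both streams, that is, it is constant along their trajectories. In general two streams have no common first integral.

We create two of them by deforming the beam slightly on thin, overlapping slabs. One first integral works on the even slabs and the other on the odd slabs. This uses one coordinate to define the slabs and two to define the layers, which is why we need $d\ge3$.

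An *$\varepsilon$-merger* of a tame flow $(\rho,w)$ and a beam $[g,\xi]$ is a tame flow $(\rho',w')$ such that

- $\rho'=\rho+g(x-t\xi)$;
- $\|\Lambda(\rho',w')-\Lambda(\rho,w)-\Lambda[g,\xi]\|\le\varepsilon$;
- every value of $w'$ is within $\varepsilon$ of the convex hull of $\xi$ and the values of $w$.

**Proposition 6.** *Let $d\ge3$ and let $(\rho,w)$ be tame with $\sup w_1<\xi_1$. Let $Q$ be a box and let $0\le g\in C_c^\infty(Q)$ with $g^{1/p}$ Lipschitz. For every $\varepsilon>0$ there is an $\varepsilon$-merger of $(\rho,w)$ and $[g,\xi]$ with $w'=w$ wherever $x-t\xi\notin Q$.*

**Proposition 7.** *Let $d\ge3$ and let $(\rho,w)$ be tame with $\sup w_1<\xi_1$. For every smooth integrable $g>0$ and every $\varepsilon>0$ there is an $\varepsilon$-merger of $(\rho,w)$ and $[g,\xi]$.*

Neither statement requires small derivatives of $w$. They can therefore be applied again to the highly oscillatory flows that they produce. All proofs are in Appendix A.

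Several ingredients have classical antecedents. Equation (1) is the momentum (Jeans) equation of kinetic theory. The layers resemble the oscillating shear flows of DiPerna and Majda [DM87]. The deformation on slabs is in the spirit of holonomic approximation [EM02]. The density corrections follow Knothe [Kn57] and Moser [Mo65].

## 3 Discussion

The balance law also shows how these flows escape the obstruction of [TM25]. Take $p=2$ and an admissible $w$ of finite cost. Differentiating $\mathbb E|X_t|^2$ twice gives, for almost every $t$,
$$
\mathbb E[X_t\cdot D_tw_t]=\mathbb E\,\mathrm{Tr}\,\Pi_t-\big(\mathbb E|w_t|^2-\mathbb E|v_t|^2\big),
$$
with all fields evaluated at $X_t$. A nearly straight field must therefore carry the kinetic energy that conditional averaging discards. Our fields carry it as shear between thin layers.

**Limitations.** We give no useful bound on the spatial derivatives of $w^n$. In particular, we do not claim that these fields are easy to learn, or that multistep solvers are stable on them. Theorem 2 assumes bounded data and positive noise at both endpoints. It controls acceleration in $L^p$ and not uniformly.

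**Open directions.**

- *The plane.* Decide whether Theorem 2 holds for $d=2$ with exact marginals.
- *Regularity budgets.* Find the least acceleration among admissible fields with a given Lipschitz constant.
- *Curved processes.* Remove the overtaking condition in Proposition 7, with the aim of approximating general processes together with their accelerations.

**Outlook.** Since the marginals alone impose no positive cost, the quantity left to understand is the trade-off between straightness in time and regularity in space.

## A Proofs

### A.1 Notation

A *box* is a product of bounded open intervals. We write $e_k$ for the coordinate vectors and $\gamma$ for the standard Gaussian density. Numerical subscripts on velocity fields denote components. The $C^m$ norms include time derivatives.

Partitions of unity are taken of the form $\varphi_n^m/\sum_j\varphi_j^m$, with $\varphi_n\ge0$ smooth and $m\ge p$ an integer. Their $p$-th roots are then locally Lipschitz.

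For measures in the variables $(t,x,w,a)$, put
$$
\|\Lambda\|=\sup\Big\{\int(1+|a|^p)\,G\,d\Lambda:\ |G|\le1,\ \mathrm{Lip}\,G\le1\Big\}.
$$
This is a weighted bounded-Lipschitz norm. It gives a complete metric on finite nonnegative measures with finite $p$-th moment in $a$. Convergence in this metric is weak convergence together with convergence of $\int|a|^p\,d\Lambda$. Equivalently, it is convergence of the integrals of all continuous $G$ with $|G|\le C(1+|a|^p)$.

A smooth family of diffeomorphisms $\Psi_t$ *pushes* a flow $(\rho,w)$ to the flow $\big((\Psi_t)_\sharp\rho_t,\,(D_t\Psi)\circ\Psi_t^{-1}\big)$. The new lift is the image of $\rho\,dt\,dx$ under $(t,\Psi,D_t\Psi,D_t^2\Psi)$, where
$$
D_t\Psi=\partial_t\Psi+\nabla\Psi\,w,\qquad
D_t^2\Psi=\nabla\Psi\,D_tw+\partial_t^2\Psi+2\nabla\partial_t\Psi\,w+\nabla^2\Psi[w,w].
$$
Suppose that $\Lambda(\rho^n,w^n)\to\Lambda$ and that the $w^n$ are uniformly bounded. These formulas give two facts.

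- **(F1)** If $\Psi$ is fixed and is the identity outside a compact set, the pushed lifts converge to the corresponding image of $\Lambda$. Indeed, the induced map on $(t,x,w,a)$ is continuous and grows at most linearly in $a$.
- **(F2)** Suppose that $\nabla\Psi^n\to\mathrm{Id}$ uniformly, and that $\Psi^n-\mathrm{id}$ and its derivatives up to order two tend to zero in $L^p(\rho^n\,dt\,dx)$. Then the lifts pushed by $\Psi^n$ still converge to $\Lambda$, because the change in $(x,w,a)$ tends to zero in $L^p$.

### A.2 Proofs

We begin with the tool used to correct densities.

**Lemma 8.** *Let $\varrho>0$ be smooth on $[0,1]\times\mathbb R^d$ and let $Q$ be a box.*

*(a) Let $P$ be smooth and supported in $[0,1]\times Q$, with $\varrho+\partial_kP>0$ and $\|P\|_\infty$ small. Then $\varrho+\partial_kP$ is pushed to $\varrho$ by diffeomorphisms of the form*
$$
\Psi=x+P\,H(t,x,P)\,e_k .
$$
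*The smooth function $H$ depends only on $\varrho$ and $k$. Its $C^2$ norm and the required smallness are controlled by a lower bound for $\varrho$ and finitely many derivatives of $\varrho$ near $[0,1]\times\overline Q$.*

*(b) Let $q^n$ be smooth and supported in $[0,1]\times Q$, with $\int q^n\,dx=0$ for each $t$. Suppose that $q^n$, $\partial_1q^n$, and every derivative of $q^n$ in the variables $(t,x_2,\dots,x_d)$ tend to zero uniformly. For large $n$, $\varrho+q^n$ is pushed to $\varrho$ by diffeomorphisms $\Psi^n$ that equal the identity outside $Q$, and $\|\Psi^n-\mathrm{id}\|_{C^2}\to0$.*

*Proof.* (a) Let $F$ be a smooth primitive of $\varrho$ in $x_k$. On each line in direction $e_k$, both $F$ and $F+P$ have positive derivative, and they agree outside a bounded interval. Hence $F(t,\Psi)=F+P$ defines a diffeomorphism of each such line. Differentiating gives $\varrho(t,\Psi)\,\partial_k\Psi_k=\varrho+\partial_kP$, which is the push-forward identity.

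For small $m$, the solution $s$ of $F(t,x+se_k)-F(t,x)=m$ is smooth in $(t,x,m)$ and vanishes at $m=0$. So $s=mH(t,x,m)$, and the bounds follow from the implicit function theorem.

(b) Drop the index $n$. Write $Q=\prod_iJ_i$ and fix $\beta_i\in C_c^\infty(J_i)$ of integral one. Set $q_{(0)}=q$ and
$$
q_{(k)}=\beta_1(x_1)\cdots\beta_k(x_k)\int q\,dx_1\cdots dx_k,\qquad
P_k=\int_{-\infty}^{x_k}\big(q_{(k-1)}-q_{(k)}\big)\,dx_k .
$$
Then $q_{(d)}=0$, and each $P_k$ is supported in $[0,1]\times Q$.

For $k\ge1$, the hypotheses give $q_{(k)}\to0$ in every $C^m$. Thus $P_k\to0$ in $C^2$ for $k\ge2$. The same holds for $P_1$: the only $x_1$-derivative of $q$ that enters its $C^2$ norm is $\partial_1q$, through $\partial_1^2P_1$.

By (a), a map that tends to the identity in $C^2$ pushes $\varrho+q_{(k-1)}$ to $\varrho+q_{(k)}$. Compose these $d$ maps. ∎

**Proof of Lemma 5.**

*Step 1: constant concentration.* For a constant $c\ge0$, put
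$$
\chi^c=\frac{cg}{r+cg},\qquad v^c=(1-\chi^c)u,\qquad a^c=\partial_tv^c+(v^c\cdot\nabla)v^c .
$$
Where $g>0$ we have $\nabla\chi^c=\chi^c(1-\chi^c)\nabla\log(g/r)$. Equation (2), with $cg$ in place of $g$, therefore gives
$$
|a^c|\le C(1-\chi^c)\Big(1+\chi^c\,\frac{|\nabla g|}{g}\Big)\quad\text{on }K\cap\{g>0\}, \tag{3}
$$
with $C$ independent of $c$. Where $g=0$ we also have $\nabla g=0$, so $v^c=u$ and $a^c=D_tu$.

Let $G$ be continuous with $|G|\le C(1+|a|^p)$. For $z=(t,x)\in K$, set
$$
F(z,c)=(r+cg)\,G(z,v^c,a^c).
$$
Since $g^{1/p}$ is Lipschitz, $g\,|\nabla g/g|^p$ is bounded. Also $(r+cg)(\chi^c)^p\le cg$. Thus (3) yields
$$
|F(z,c)|\le C(1+c),\qquad F(z,0)=r\,G(z,u,D_tu),\qquad \lim_{c\to\infty}\frac{F(z,c)}c=g\,G(z,0,0).
$$

Let $\omega\ge0$ be smooth and $1$-periodic with mean one, supported on a set of measure at most $\eta$ in each period. For each $z$ and $\epsilon>0$ we have $|F(z,c)-c\,g\,G(z,0,0)|\le\epsilon c+C_{z,\epsilon}$. Use this bound on the support of $\omega$, and then apply dominated convergence in $z$. As $\eta\to0$, we get
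$$
\int_K\int_0^1F(z,\omega(s))\,ds\,dz\ \longrightarrow\ \int_K\big[r\,G(z,u,D_tu)+g\,G(z,0,0)\big]\,dz. \tag{4}
$$

*Step 2: layers.* Fix $\omega$, and let $\Omega$ be a periodic primitive of $\omega-1$. For large $\lambda$, define
$$
P=\lambda^{-1}g\,\Omega(\lambda x_k),\qquad
\tilde\rho=r+g+\partial_kP=r+g\,\omega(\lambda x_k)+\lambda^{-1}\Omega(\lambda x_k)\,\partial_kg,\qquad
\tilde u=\frac{ru}{\tilde\rho}.
$$
Then $\tilde\rho>0$. The pair $(\tilde\rho,\tilde u)$ is a flow, because $\tilde\rho-r$ is independent of time. It equals $(r,u)$ outside $K$.

On $K$ we have $\tilde u_k=0$, so its material derivative $\tilde D_t$ never differentiates $\omega(\lambda x_k)$ or $\Omega(\lambda x_k)$. With $c=\omega(\lambda x_k)$, we obtain, uniformly on $K$,
$$
\tilde u=v^c+O(\lambda^{-1}),\qquad \tilde D_t\tilde u=a^c+O(\lambda^{-1}),\qquad |P|+|\tilde D_tP|+|\tilde D_t^2P|=O(\lambda^{-1}).
$$

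*Step 3: restoring the density.* Push $(\tilde\rho,\tilde u)$ by the map $\Psi$ of Lemma 8(a), with $\varrho=r+g$. The new density is exactly $r+g$. By the last estimate and the form of $\Psi$, the position, velocity and acceleration all change by $O(\lambda^{-1})$.

Periodic averaging now shows that, as $\lambda\to\infty$, the integral of $G$ against the new lift over $K$ tends to the left side of (4). A diagonal choice, with $\lambda\to\infty$ before $\eta\to0$, gives assertion 1.

Assertion 2 follows from $0<r/\tilde\rho\le1+O(\lambda^{-1})$. Finally, $\Psi$ changes only $x_k$ and is the identity outside $\operatorname{supp}g$, so it preserves that set. For $i\ne k$, the new $i$-th velocity component at $\Psi_t(x)$ is $(r/\tilde\rho)\,u_i(t,x)$. This is assertion 3. ∎

**Proof of Proposition 6.** By the change of frame $x\mapsto x-t\xi$, assume that $\xi=0$ and $\sup w_1<0$. Choose a box $Q'$ with $\operatorname{supp}g\subset Q'\Subset Q$, and a cutoff $\theta\in C_c^\infty(Q)$ equal to one near $\overline{Q'}$.

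We use a small length $L$ and the fast variable $\tau=x_1/L$. The symbol $\mathcal O(L^m)$ denotes a function $L^mF(L,t,x,x_1/L)$ on $[0,1]\times\overline Q$, where $F$ is smooth up to $L=0$ and $1$-periodic in its last argument. Differentiation in $x_1$ lowers $m$ by one. Differentiation in $t,x_2,\dots,x_d$ preserves $m$.

*Step 1: two first integrals.* Extend $w$ smoothly to a slightly longer time interval. Let $\Gamma^s$ be the local flow of the space-time field $(1,w)/w_1$ near $[0,1]\times\overline Q$, and let $\Gamma^s_k$ be its $x_k$ component. The map $\Gamma^s$ increases $x_1$ by $s$. Hence, for each constant $\ell$, the function $\Gamma_k^{\ell-x_1}(t,x)$ is constant along trajectories of $w$.

Choose a smooth, odd, $1$-periodic function $S_2$ with $S_2(\tau)=\tau$ for $|\tau|\le2/5$, and put $S_3(\tau)=S_2(\tau-\frac12)$. Both have mean zero. Define $y=y(t,x)$ by
$$
\begin{aligned}
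y_1&=x_1+L^2R(t,x,\tau),\\
y_k&=x_k+\theta(x)\big(\Gamma_k^{-LS_k(\tau)}(t,x)-x_k\big)\qquad(k=2,3),
\end{aligned}
$$
and $y_k=x_k$ for $k>3$. For $k=2,3$,
$$
y_k=x_k+L\zeta_k+\mathcal O(L^2),\qquad \zeta_k=-\theta\,S_k(\tau)\,w_k/w_1 .
$$
Put $\zeta=\zeta_2e_2+\zeta_3e_3$. Given $\delta>0$, let $R$ be the periodic function, of mean zero in $\tau$, that satisfies
$$
\partial_\tau R=-\partial_2\zeta_2-\partial_3\zeta_3-\frac{\zeta\cdot\nabla g}{g+\delta}. \tag{5}
$$
It exists because the right side has mean zero in $\tau$. It vanishes outside $\operatorname{supp}\theta$. We keep $\delta$ fixed until Step 4.

All entries of $\nabla y$ are $\mathcal O(1)$. Its first row is
$$
\big(1+L\partial_\tau R+\mathcal O(L^2),\ \mathcal O(L^2),\ \dots,\ \mathcal O(L^2)\big). \tag{6}
$$
Expanding along this row gives
$$
\det\nabla y=1+L\big(\partial_\tau R+\partial_2\zeta_2+\partial_3\zeta_3\big)+\mathcal O(L^2). \tag{7}
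$$
For small $L$, the map $y(t,\cdot)$ is therefore a local diffeomorphism equal to the identity outside $Q$. Being proper, it is a diffeomorphism of $\mathbb R^d$.

Let $(r,u)$ be the tame flow obtained by pushing $(\rho,w)$ by $y$. Define
$$
U_2=\{y\in Q':\operatorname{dist}(y_1/L,\mathbb Z)<\tfrac13\},\qquad
U_3=\{y\in Q':\operatorname{dist}(y_1/L,\tfrac12+\mathbb Z)<\tfrac13\}.
$$
These sets cover $Q'$. We have $y-x=\mathcal O(L)$ and $y_1/L-\tau=\mathcal O(L)$. So near the preimage of any point of $U_k$, we have $\theta=1$ and $-LS_k(\tau)=\ell-x_1$ for a constant $\ell$. There $y_k$ is a first integral of $w$. Thus
$$
u_2=0\ \text{ on }[0,1]\times U_2,\qquad u_3=0\ \text{ on }[0,1]\times U_3 .
$$

*Step 2: layering twice.* Use a periodic partition of unity in $y_1/L$ to write $g(y)=g_2(y)+g_3(y)$, with $\operatorname{supp}g_k\subset U_k$ and $g_k^{1/p}$ Lipschitz.

Apply Lemma 5 in the $y$ coordinates, with $k=2$ and $g_2$. By assertion 3, the third component of the new velocity still vanishes on $U_3$. Indeed, membership of a point of $Q'$ in $U_3$ depends only on $y_1$. We can therefore apply Lemma 5 again, with $k=3$ and $g_3$.

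A diagonal choice gives flows of density $r+g$ whose lifts tend to $\Lambda(r,u)+\Lambda[g,0]$. Their velocities approach the segment joining $0$ and $u$, uniformly.

Now return to the $x$ coordinates. The beam at rest in the $y$ coordinates becomes the pair
$$
g'=g(y)\det\nabla y,\qquad b=-(\nabla y)^{-1}\partial_ty .
$$
By (F1), for fixed $\delta$ and $L$ we have flows of density $\rho+g'$ whose lifts tend to $\Lambda(\rho,w)+\Lambda(g',b)$. Their velocities equal $w$ outside $Q$ and uniformly approach the segment joining $b$ and $w$.

*Step 3: the deformed beam is nearly straight.* We have $\partial_ty=\mathcal O(L)$ and $(\nabla y)^{-1}=\mathcal O(1)$, so $b=\mathcal O(L)$. Moreover $\partial_ty_1=\mathcal O(L^2)$. By (6), the first row of the system $\nabla y\,b=-\partial_ty$ then gives $b_1=\mathcal O(L^2)$. It follows that
$$
\partial_tb+(b\cdot\nabla)b=\mathcal O(L).
$$
Also $g'\to g$ uniformly. Hence $\Lambda(g',b)\to\Lambda[g,0]$ as $L\to0$.

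*Step 4: the density error.* The function $q=g'-g$ is supported in $[0,1]\times Q$ and has zero spatial integral. By (5) and (7),
$$
q=L\,\frac{\delta}{g+\delta}\,\zeta\cdot\nabla g+\mathcal O(L^2).
$$
Thus $q$ and all its derivatives in $(t,x_2,\dots,x_d)$ tend to zero as $L\to0$.

A nonnegative function in $C_c^2$ satisfies $|\nabla g|\le C\sqrt g$. Since $\zeta$ does not depend on $\delta$,
$$
\limsup_{L\to0}\|\partial_1q\|_\infty\le C\sup\frac{\delta\sqrt g}{g+\delta}\le C\sqrt\delta .
$$

Choose $\delta_n\to0$, then $L_n\to0$ sufficiently fast, and then sufficiently accurate flows from Step 2. Lemma 8(b), with $\varrho=\rho+g$, corrects their densities exactly, using maps that tend to the identity in $C^2$ and equal it outside $Q$. These maps change velocities by $o(1)$ uniformly. By (F2), the corrected flows are $\varepsilon$-mergers for large $n$. ∎

**Proof of Proposition 7.** Again assume that $\xi=0$, and let $\varepsilon$ be small. We absorb $g$ in compact pieces. The pieces receive slightly different velocities, so that each one overtakes its predecessors.

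*Step 1: the pieces.* By a partition of unity, write $g=\sum_{n\ge1}g_n$. Here $0\le g_n\in C_c^\infty(Q_n)$, each $g_n^{1/p}$ is Lipschitz, and the boxes $Q_n$ are locally finite. We choose inductively
$$
\min(\varepsilon,-\sup w_1)>\delta_1>\delta_2>\dots>0,
$$
and put
$$
q_n=g_n(x+t\delta_ne_1)-g_n(x),\qquad \varrho_n=\rho+g+q_1+\dots+q_n>0 .
$$
For small $\delta_n$, the function $q_n$ is supported in $[0,1]\times Q_n$. It has zero spatial integral, and it tends to zero in every $C^m$ as $\delta_n\to0$. Lemma 8(b) therefore gives a map $\Psi^n$ pushing $\varrho_n$ to $\varrho_{n-1}$.

Put $\Theta^0=\mathrm{id}$ and $\Theta^n=\Psi^1\circ\dots\circ\Psi^n$. Choose $\delta_n$ so small that $\|\Theta^n-\Theta^{n-1}\|_{C^2}\le2^{-n}\varepsilon$. Since $\Theta^n=\Theta^{n-1}$ outside $Q_n$, the sequence is eventually constant on each compact set.

Its limit $\Theta$ is smooth and satisfies $\|\Theta-\mathrm{id}\|_{C^2}\le\varepsilon$. So $\Theta$ is a family of diffeomorphisms, and it pushes
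$$
\varrho_\infty=\rho+\sum_ng_n(x+t\delta_ne_1)
$$
to $\rho+g$.

*Step 2: successive mergers.* Starting from $(\rho,w)$, absorb the beams $[g_n,-\delta_ne_1]$ in order by Proposition 6. Use tolerances $\varepsilon_n<\min(2^{-n}\varepsilon,\ \delta_n-\delta_{n+1})$. After step $n$, the first velocity component is at most $-\delta_n+\varepsilon_n<-\delta_{n+1}$. The next step is therefore allowed.

The modifications are locally finite, so they converge to a smooth flow $(\varrho_\infty,w^\infty)$. Its velocities lie within $2\varepsilon$ of the convex hull of $0$ and the values of $w$.

The successive lifts form a Cauchy sequence. By local finiteness, its limit is $\Lambda(\varrho_\infty,w^\infty)$. Hence this flow is tame, and
$$
\Big\|\Lambda(\varrho_\infty,w^\infty)-\Lambda(\rho,w)-\sum_n\Lambda[g_n,-\delta_ne_1]\Big\|\le\varepsilon .
$$
The sum differs from $\Lambda[g,0]$ by at most $2\varepsilon\int g$.

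Finally, push by $\Theta$ and let $\varepsilon\to0$. By (F2), this gives mergers of any prescribed accuracy. ∎

**Proof of Theorem 4.** Rotate the coordinates and relabel the beams so that $\xi^1_1<\dots<\xi^N_1$. The first beam is a tame flow. Absorb the others in order by Proposition 7. Take the tolerances smaller than $1/N$ and smaller than every gap $\xi_1^{j+1}-\xi_1^j$. The condition on the range of a merger then gives the overtaking hypothesis at each step, as well as the bound on $|w^n|$. Let the tolerances tend to zero. ∎

**Proof of Theorem 2.**

*Step 1: constant noise.* Put $t'=\sigma_1t/\sigma_t$ and $x'=x/\sigma_t$. The map $t\mapsto t'$ is a diffeomorphism of $[0,1]$, and
$$
X_t/\sigma_t=Y+t'V+Z,\qquad Y=Y_0/\sigma_0,\qquad V=Y_1/\sigma_1-Y_0/\sigma_0 .
$$
A curve $\psi(t')$ corresponds to the curve $\phi(t)=\sigma_t\psi(t')$, and direct differentiation gives
$$
\ddot\phi(t)=\sigma_0^2\sigma_1^2\,\sigma_t^{-3}\,\ddot\psi(t').
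$$
This change of variables preserves admissibility and straightness. It rescales the endpoints and changes $\mathcal A$ by a factor bounded above and below. We may therefore assume that
$$
X_t=Y+tV+Z,\qquad (Y,V)\text{ bounded and independent of }Z. \tag{8}
$$

*Step 2: finitely many velocities.* For $h\in(0,1)$, let $\hat V$ be a function of $V$ that takes finitely many values $\xi^j$, each with positive probability, and satisfies $|V-\hat V|\le h$. The process $Y+t\hat V+Z$ is the superposition of the beams $[g_j,\xi^j]$, where
$$
g_j(x)=\mathbb E\big[\gamma(x-Y)\,\mathbf 1_{\{\hat V=\xi^j\}}\big]>0 .
$$
Let $\hat\rho^h$ be its density. Let $\Lambda_*$ be the law of $(t,X_t,V,0)$, with $t$ independent and uniform on $[0,1]$.

The sum of the lifts of these beams tends to $\Lambda_*$ as $h\to0$. By Theorem 4, there are flows $(\hat\rho^h,\hat w^h)$, with uniformly bounded velocities, whose lifts also tend to $\Lambda_*$. Since each $\hat w^h$ is smooth and bounded, it generates diffeomorphisms $\hat\phi^h_t$, and these transport $\hat\rho^h_0$ to $\hat\rho^h_t$.

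*Step 3: exact marginals.* For $s\in[0,1]$, put $M^s_t=Y+t\big(\hat V+s(V-\hat V)\big)$ and
$$
\varrho^s_t(x)=\mathbb E\,\gamma(x-M^s_t),\qquad
f^s_t(x)=t\,\frac{\mathbb E\big[(V-\hat V)\,e^{\ell}\big]}{\mathbb E\big[e^{\ell}\big]},\qquad
\ell=x\cdot M^s_t-\tfrac12|M^s_t|^2 .
$$
Then $\partial_s\varrho^s_t+\nabla\cdot(\varrho^s_tf^s_t)=0$, with $\varrho^0=\hat\rho^h$ and $\varrho^1=\rho$.

The gradient $\nabla_x\ell$ and all second derivatives of $\ell$ in $(t,x)$ are bounded, and $|\partial_t\ell|\le C(1+|x|)$. Differentiating the quotient gives
$$
|\partial_t^j\partial_x^\alpha f^s_t(x)|\le Ch\,(1+|x|)^j\qquad(j+|\alpha|\le2),
$$
with $C$ independent of $h$.

Let $\Psi^h_t$ be the flow of $f^s_t$ from $s=0$ to $s=1$. It is a smooth family of diffeomorphisms, it pushes $\hat\rho^h_t$ to $\rho_t$, and $\Psi^h_0=\mathrm{id}$. Grönwall's inequality, applied to the first and second variational equations, gives
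$$
|\partial_t^j\partial_x^\alpha(\Psi^h-\mathrm{id})|\le Ch\,(1+|x|)^j\qquad(j+|\alpha|\le2).
$$

Push $(\hat\rho^h,\hat w^h)$ by $\Psi^h$. The resulting field $w^h$ is admissible, with flow maps $\phi^h_t=\Psi^h_t\circ\hat\phi^h_t$. The moments of order $2p$ of $\hat\rho^h$ are uniformly bounded, so (F2) gives $\Lambda(\rho,w^h)\to\Lambda_*$. In particular, $\mathcal A(\rho,w^h)\to0$.

*Step 4: the coupling.* Evaluate $\phi^h$ at $X_0$ and at an independent uniform time $t$. Convergence of the lifts shows that $(\phi^h_t-t\dot\phi^h_t,\ \dot\phi^h_t)$ tends in law to $(X_0,V)$. This pair differs from $(\phi^h_0,\ \phi^h_1-\phi^h_0)$ by at most $2\int_0^1|\ddot\phi^h_s|\,ds$, which tends to zero in $L^p$. Since $V=X_1-X_0$, the proof is complete. ∎

**Proof of Proposition 3.** We repeat the proof of Proposition 6 with only one family of slabs. Fix a small $\beta>0$, omit $y_3$ and $\zeta_3$, and choose $S_2(\tau)=\tau$ for $|\tau|\le\frac12-\beta$. For small $L$, we then have $u_2=0$ at the points of $Q'$ with $\operatorname{dist}(y_1/L,\mathbb Z)<\frac12-2\beta$.

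Take a smooth periodic cutoff $0\le\psi\le1$, with Lipschitz $p$-th root, supported in this range and equal to one within $\frac12-3\beta$ of $\mathbb Z$. Apply Lemma 5 once, to $g\,\psi(y_1/L)$.

Back in the $x$ coordinates, the density is at most $\rho+g'$, and the missing mass is $O(\beta)$ for small $L$. The map from Step 4 of that proof pushes it to a density at most $\rho+g$. Letting $\beta\to0$ gives Proposition 6 for $d=2$ with one change: the new density is positive, is at most the intended density, and lacks arbitrarily little mass.

The proofs of Proposition 7, Theorem 4 and Theorem 2 now apply with the same change, provided the mass losses are chosen summable with small sum. Indeed, their correcting maps are built from the intended densities, and push-forward preserves both mass and inequalities between densities. Those inequalities also give the moment bound needed for (F2).

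We obtain flows with $\tilde\rho\le\rho$, mass tending to one, and cost tending to zero. Dividing $\tilde\rho$ by its mass finishes the proof. ∎

**Proof of Proposition 1.** Use the normalization (8), which is valid in every dimension. If $V$ is constant, then $w=V$ is admissible and straight.

Conversely, let $w$ be admissible with $\mathcal A=0$. Then $\phi_t(x)=x+tW(x)$, where $W=w(0,\cdot)$. Fix $x$. The change of variables formula gives
$$
\det\big(\mathrm{Id}+t\nabla W(x)\big)\ \mathbb E\,\gamma\big(x-Y+t(W(x)-V)\big)=\rho_0(x)>0\qquad(0\le t\le1).
$$
The first factor is a polynomial in $t$. The second extends to an entire function of $t$, because $(Y,V)$ is bounded. The identity therefore holds for all complex $t$.

The polynomial then has no zeros, so it is identically one. Letting $t\to+\infty$ along the real axis, dominated convergence gives
$$
\mathbb E\big[\gamma(x-Y)\,\mathbf 1_{\{V=W(x)\}}\big]=\rho_0(x)=\mathbb E\,\gamma(x-Y).
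$$
Hence $V=W(x)$ almost surely, and the path is trivial.

If $d=1$, then $\phi_t$ must be the unique increasing map pushing $\mu_0$ to $\mu_t$. So there is at most one admissible field, and its cost is positive when the path is nontrivial. ∎
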